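# Sampling and Normalizing Multivariate Heavy-Tailed Linear Models for Every Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model with independent symmetric $\alpha$-stable variables has an explicit characteristic function (cf) but no explicit density. Passing from the cf to the density is a high-dimensional integration problem. For $\alpha<1$, even the density at the origin is the volume of a non-convex body.

We solve this problem for every matrix and every $\alpha\in(0,2)$. A two-block Gibbs sampler draws from the normalized cf, and from the dual heavy-tailed Markov random field, using $O(\alpha^{-2}\log^3(n/\alpha\varepsilon))$ weighted least-squares solves. The bound does not depend on the graph, the weights or the conditioning. We obtain a fully polynomial randomized approximation scheme (FPRAS) for the density $p(0)$, and hence for the volume of every central section of the $\ell_\alpha$ ball. Any other value $p(y)$ is computed to within $\varepsilon p(0)$, and the posterior given $y$ is sampled at an extra cost of about $p(0)/p(y)$.

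Two hardness results mark the limits. Posterior sampling for arbitrary $y$ is NP-hard, and for general Gaussian scale mixtures even $p(0)$ is #BIS-hard to approximate.

## 1 Introduction

Gaussian graphical models are tractable on every graph, because sampling and normalizing them are linear algebra. Heavy tails are a better description of network flows, impulsive noise and image gradients, but they destroy this structure.

Bickson and Guestrin [1] looked for a heavy-tailed model with the tractability of the Gaussian one. They observed that a linear model with stable variables factorizes in the cf domain, and called this product the linear characteristic model (LCM). Their algorithms recover the parameters of the hidden laws from those of the observed laws. Evaluating a joint density, or conditioning on an observed value, is a different task, since it requires integrating the LCM. The factors $e^{-|u|^\alpha}$ are not log-concave for $\alpha<1$. In the density domain the factors are not log-concave for any $\alpha<2$.

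We show that the LCM can nevertheless be sampled and integrated for every matrix. We describe the laws we treat in Section 2 and the model in Section 3. The algorithms are in Section 4 and applications in Section 5. Our contributions are the following.

- We prove that a Gibbs sampler for the LCM mixes in polylogarithmically many sweeps, with no condition on the matrix and no warm start. The same holds for the usual Gibbs sampler for Cauchy and Student-t random fields.
- We give an FPRAS for the normalizing constant. To our knowledge it is the first polynomial-time algorithm for the volume of an arbitrary central section of a non-convex $\ell_\alpha$ ball.
- We give a posterior sampler for every observation, and show that its dependence on $p(0)/p(y)$ cannot be made polylogarithmic unless NP $\subseteq$ BPP.

### 1.1 Related work

The closest work is on gradient fields in statistical mechanics. Brydges and Spencer [2] and Ye [3] write sub-quadratic potentials as Gaussian mixtures and use the log-concavity of the law of the log-scales to bound fluctuations. Nayar and Tkocz [4] use a similar representation for sections of the cross-polytope. This hidden convexity is their idea. For stable laws the log-scale has a log-concave density exactly when $\alpha\le1$ [5]. In that range one could apply a general log-concave sampler, at a polynomial number of steps, although we have not seen this done. We change coordinates to obtain *strong* log-concavity for all $\alpha$, and convert it into entropy contraction uniformly in the matrix.

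Volumes of convex bodies have had an FPRAS since Dyer, Frieze and Kannan [6]. Our cooling schedule follows Cousins and Vempala [7]. For star-shaped bodies, the algorithm of [8] needs a non-negligible fraction of the points to see the whole body. In an $\ell_\alpha$ ball with $\alpha<1$ only the origin does. Barvinok [9] approximates volumes of certain perturbations of the cross-polytope, some of them non-convex.

Products of heavy-tailed linear experts are standard image priors [10, 11, 12], and their normalizing constants on graphs with cycles are regarded as intractable [13]. The auxiliary-variable samplers we analyze come from this literature [10, 12]. Existing mixing bounds for such samplers, for example [14, 15], concern log-concave targets and depend on their conditioning or on the size of the data.

## 2 Stable distributions

A standard symmetric $\alpha$-stable variable has cf $e^{-|u|^\alpha}$. For $\alpha<2$ its density lies between two constant multiples of $(1+|x|)^{-1-\alpha}$, and it is a Gaussian with a random variance [16]. We use one property of this variance.

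**Definition 2.1 (Convex mixture).** Let $K\ge1$. A variable $X$ is a *$K$-convex mixture* if
$$X\sim\sqrt W\,g,\qquad W=e^{h(\xi)},$$
where $g,\xi$ are independent standard Gaussians and $h:\mathbb R\to\mathbb R$ is convex and nondecreasing, with
$$|h(0)|\le K,\qquad h'(x)\le K(1+x_+).$$
Here $h'$ is the right derivative and $x_+=\max(x,0)$.

In words, the normal quantile plot of $\log W$ is convex. A standard Gaussian is the case $h=0$.

**Proposition 2.2.**

a) For $0<\alpha<2$, the standard symmetric $\alpha$-stable law is a $K$-convex mixture with $K=C/\alpha$, where $C$ is an absolute constant.

b) Every Student-t law is a $K$-convex mixture, with $K$ depending on the degrees of freedom.

All proofs are in Section 7.

## 3 Linear characteristic models

**Definition 3.1 (Linear model and LCM).** Let $X_1,\dots,X_n$ be independent $K$-convex mixtures, with densities $f_j$, cfs $\varphi_j$ and variances $W_j=e^{h_j(\xi_j)}$. Let $A\in\mathbb R^{m\times n}$ have rank $m$ and columns $a_j$, and put $Y=AX$. The *LCM* is the cf of $Y$,
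$$\varphi(t)=\prod_{j=1}^n\varphi_j(a_j\cdot t),\qquad\text{with normalizing constant}\quad Z=\int_{\mathbb R^m}\varphi(t)\,dt .$$
We write $p$ for the continuous density of $Y$. The *posterior* given $y$ is the law on $\{x:Ax=y\}$ with density proportional to $\prod_jf_j(x_j)$.

Scale parameters are absorbed into the columns, and additive noise is included by appending an identity block. The variables need not have the same exponent.

### 3.1 Duality of the two domains

Let $W=\operatorname{diag}(W_j)$ and $\Sigma=AWA^T$, and let $\mathcal N$ be the standard Gaussian measure. Define
$$\pi(d\xi)\propto\det\Sigma^{-1/2}\,\mathcal N(d\xi),\qquad P=W^{1/2}A^T\Sigma^{-1}AW^{1/2}.$$
The matrix $P$ is an orthogonal projection. Below, $g$ denotes a fresh standard Gaussian vector in $\mathbb R^n$.

**Theorem 3.2.**

a) $Z=(2\pi)^mp(0)<\infty$. If $\xi\sim\pi$, then $t=\Sigma^{-1}AW^{1/2}g$ has density $\varphi/Z$.

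b) For every $y$,
$$p(y)=p(0)\,E_\pi\, e^{-y^T\Sigma^{-1}y/2}. \tag{1}$$
If $\xi$ has law proportional to $e^{-y^T\Sigma^{-1}y/2}\pi(d\xi)$, then
$$x=WA^T\Sigma^{-1}y+W^{1/2}(I-P)g \tag{2}$$
is distributed as the posterior given $y$.

c) $\pi\propto e^{-\Psi}\mathcal N$ for a convex function $\Psi$.

Thus the LCM and the posterior at $y=0$ are Gaussian mixtures over the same strongly log-concave law.

## 4 Main result: sampling and normalization for every matrix

We work with exact real arithmetic and count one-dimensional draws as single operations. Throughout, $0<\varepsilon\le1/2$.

### 4.1 Sampling

> **Algorithm 1.** Draw $W_1,\dots,W_n$ from their priors. Then repeat one of the following sweeps.
>
> **(a) In the cf domain.** Set $t=\Sigma^{-1}AW^{1/2}g$. Redraw each $W_j$ independently from its prior reweighted by $e^{-w(a_j\cdot t)^2/2}$.
>
> **(b) In the density domain.** Set $x=W^{1/2}(I-P)g$. Redraw each $W_j$ independently from its prior reweighted by $w^{-1/2}e^{-x_j^2/(2w)}$.

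A sweep is one weighted least-squares solve and $n$ one-dimensional draws. For stable laws, the draws in (a) are exponentially tilted positive stable variables, which take constant expected time [17].

**Theorem 4.1.** There is an absolute constant $C$ such that, for every matrix $A$, after
$$k\ge CK^2\log^3(nK/\varepsilon)$$
sweeps of Algorithm 1(a), the law of $W$ is within $\varepsilon$ in total variation of its law under $\pi$. One more solve then samples $\varphi/Z$, or the posterior at $y=0$, to the same accuracy.

If the laws of the $X_j$ come from a fixed finite list of Student-t and non-Gaussian symmetric stable laws, the same holds for Algorithm 1(b), with $C$ depending on the list.

### 4.2 Normalization

**Theorem 4.2.** For every matrix $A$, a randomized algorithm using
$$O\big(K^6\,m\,\varepsilon^{-2}\log^5(nK/\varepsilon)\big)$$
sweeps computes $Z$, and hence $p(0)$, within a factor $1\pm\varepsilon$ with probability at least $3/4$. With the same cost and success probability it computes $p(y)$, for any given $y$, within $\pm\varepsilon p(0)$.

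By (1), $p(0)$ is the maximum of $p$. For stable laws the running time is also polynomial in $1/\alpha$.

### 4.3 Inference with observations

**Theorem 4.3.** Let $A$ and $y$ be arbitrary, and put $\kappa=p(0)/p(y)$. An algorithm that is not given $\kappa$ samples the posterior within $\varepsilon$ in total variation. With probability at least $1-\varepsilon$ it uses $O(\kappa K^2\log^4(nK\kappa/\varepsilon))$ sweeps.

The next theorem shows that some restriction is needed both on the observation and on the mixing law. Here #BIS is the problem of counting independent sets in a bipartite graph, which is conjectured to have no FPRAS [18].

**Theorem 4.4.**

a) Fix $0<\alpha<2$. Unless NP $\subseteq$ BPP, no algorithm samples the posterior of every linear $\alpha$-stable model within total variation $1/4$ in time polynomial in the input length and $\log\kappa$. This holds even for models $Y=A_0X+\text{noise}$ in which $A_0$ is triangular with unit diagonal.

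b) Suppose each $W_j$ may have an arbitrary law on at most two points, given in the input. Then an FPRAS for $p(0)$ would give an FPRAS for #BIS.

In part a), both spectral radii in the convergence condition of [1] are zero. That condition therefore does not make conditioning on a value tractable.

## 5 Applications: volumes and heavy-tailed random fields

Let $B_\alpha^n=\{s:\sum_j|s_j|^\alpha\le1\}$. For $\alpha<1$ this body is not convex, and its sections have spikes along their sparse vectors.

**Corollary 5.1.** Let $0<\alpha<2$ and let $E\subseteq\mathbb R^n$ be any $m$-dimensional subspace. A point within $\varepsilon$ of uniform in $B_\alpha^n\cap E$ can be drawn with $O(\alpha^{-2}\log^3(2n/\alpha\varepsilon))$ least-squares solves. The volume of $B_\alpha^n\cap E$ has an FPRAS using $\widetilde O(\alpha^{-6}nm^3\varepsilon^{-2})$ operations.

Our results also cover two families of undirected graphical models.

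The first is the hyper-Laplacian field $\exp(-\sum_{uv}c_{uv}|t_u-t_v|^\alpha)$ of [11], on any connected graph with positive weights and one vertex pinned at zero. It is an LCM in which $\Sigma$ is a weighted graph Laplacian. A sample therefore costs polylogarithmically many Laplacian solves.

The second is the product of experts $\prod_jf_j((Bv)_j)$ with Cauchy, Student-t or stable densities $f_j$ [10, 13], where $B$ is any tall matrix of full column rank. Choose $A$ with $\ker A=\operatorname{range}B$. Then $x=Bv$ follows the posterior at $y=0$, and
$$\int\prod_jf_j((Bv)_j)\,dv=p(0)\sqrt{\det(AA^T)/\det(B^TB)} .$$
Theorems 4.1 and 4.2 give samples and an FPRAS for this partition function on every graph and at every interaction strength.

## 6 Conclusion and future work

Up to polylogarithmic factors, a centered linear model with symmetric stable factors costs as much to sample as a Gaussian model on the same graph. Its normalizing constant can be approximated in polynomial time.

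Two cases are outside our results. Skewed laws, including the Lévy law used in [1], are not Gaussian scale mixtures. Also, for an observation drawn from the model itself, $\kappa$ is generally exponential in $m$, so Theorem 4.3 gives no polynomial bound there. We do not know whether the number of sweeps in Theorem 4.1 can be reduced to a single logarithm.

## 7 Supplementary material

We write $\Phi$ for the standard Gaussian distribution function, $\preceq$ for stochastic order, and $C,c$ for positive constants that may change from line to line. We use three published results.

- **Ehrhard's inequality** [19]. For nonempty convex sets $S_0,S_1\subseteq\mathbb R^d$ and $0<\lambda<1$,
$$\Phi^{-1}\big(\mathcal N((1-\lambda)S_0+\lambda S_1)\big)\ge(1-\lambda)\Phi^{-1}(\mathcal N(S_0))+\lambda\Phi^{-1}(\mathcal N(S_1)).$$
- **Prékopa's theorem** [20]. A marginal of a log-concave function is log-concave.
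- **The Bakry–Émery inequality** (see [21]). Let $\pi\propto e^{-\Psi}\mathcal N$ with $\Psi$ convex, and let $F$ be a positive, locally Lipschitz probability density with respect to $\pi$. Then
$$\mathrm{KL}(F\pi\,\|\,\pi)\le\tfrac12E_{F\pi}|\nabla\log F|^2. \tag{3}$$

### 7.1 Proof of Proposition 2.2

Let $\mathcal C$ be the class of laws of $h(\xi)$ with $h$ finite, convex and nondecreasing. It is closed under increasing affine maps.

*Closure under limits.* Under weak convergence, quantile functions converge on a dense set. Convex functions that converge on a dense set have a convex limit. Hence $\mathcal C$ is closed under weak limits.

*Closure under independent sums.* Let $H(\xi_1,\xi_2)=h_1(\xi_1)+h_2(\xi_2)$, and let $h(x)$ be the lower $\Phi(x)$-quantile of $H$. The set $\{H\le h(x_i)\}$ is convex and has measure at least $\Phi(x_i)$, for $i=0,1$. The set $\{H\le(1-\lambda)h(x_0)+\lambda h(x_1)\}$ contains the Minkowski combination of these two sets. By Ehrhard's inequality its measure is at least $\Phi((1-\lambda)x_0+\lambda x_1)$. So $h$ is convex.

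*Beta variables.* Let $B_{a,b}$ be a Beta variable with $b\le1$. The density of $T=-\log B_{a,b}$ is proportional to $e^{-at}(1-e^{-t})^{b-1}$, which is log-convex. The survival function $\bar F$ is an integral of translates of this density, so it is log-convex too. Hence $-\log\bar F$ has a convex increasing inverse $q$, and
$$T\sim q\big(-\log(1-\Phi(\xi))\big).$$
The inner function is convex and increasing, so $T\in\mathcal C$. The identity $B_{a,b+b'}\sim B_{a,b}B_{a+b,b'}$, with independent factors, extends this to all $b>0$.

*Stable laws.* Put $\theta=\alpha/2$. The variance is $W=2S$, where $Ee^{-\lambda S}=e^{-\lambda^\theta}$. The variable $M=S^{-\theta}$ has moments [16]
$$EM^r=\Gamma(1+r)/\Gamma(1+\theta r),\qquad r>-1. \tag{4}$$
We use a Beta product of the kind found in [22]. Let $B_k\sim B_{1+k/\theta,\,1/\theta-1}$ be independent, and put $c_k=\Gamma(1+k/\theta+r)/\Gamma(1+k/\theta)$. Then
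$$EB_k^r=\frac{c_k}{c_{k+1}}\Big(1+\frac{\theta r}{k+1}\Big).$$
As $N\to\infty$, $c_N$ is asymptotic to $(N/\theta)^r$, and $\prod_{k=1}^N(1+\theta r/k)$ is asymptotic to $N^{\theta r}/\Gamma(1+\theta r)$. So the moments of $M_N=\theta^{-1}N^{1-\theta}\prod_{k=0}^{N-1}B_k$ converge to (4) for all $r>-1$. Therefore $-\log M_N$ converges weakly to $V=-\log M$, and $V\sim h_0(\xi)$ with $h_0$ convex and nondecreasing.

By (4), $Ee^{\pm V/2}\le2$. Markov's inequality gives $|h_0(0)|\le C$, and $h_0(x)\le C(1+x^2)$ for $x\ge0$. For $x\ge1$, convexity and monotonicity give
$$h_0'(x)\le\frac{h_0(2x)-h_0(0)}x\le Cx ,$$
and $h_0'(x)\le h_0'(1)$ for $x\le1$. Taking $h=\log2+h_0/\theta$ proves a).

*Student-t laws.* Here $W$ is a multiple of $1/\Gamma_a$, where $\Gamma_a$ is a Gamma variable of shape $a$. Since $bB_{a,b}\to\Gamma_a$ as $b\to\infty$, we have $\log W\in\mathcal C$. The bounds on $h$ follow as above from $EW^{\pm a/2}<\infty$. ∎

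### 7.2 Proof of Theorem 3.2

By the Cauchy–Binet formula,
$$\det\Sigma=\sum_{|J|=m}\det(A_J)^2\exp\Big(\sum_{j\in J}h_j(\xi_j)\Big). \tag{5}$$
A sum of log-convex functions is log-convex. So $\Psi=\frac12\log\det\Sigma$ is convex, which proves c).

Definition 2.1 gives $h_j(x)\ge-K(1+|x|)$, so all negative moments of $W_j$ are finite. Keeping one nonzero term of (5) shows that $E\det\Sigma^{-1/2}<\infty$.

Given $\xi$, we have $Y\sim N(0,\Sigma)$. Hence
$$\varphi(t)=Ee^{-t^T\Sigma t/2},\qquad p(y)=(2\pi)^{-m/2}E\big[\det\Sigma^{-1/2}e^{-y^T\Sigma^{-1}y/2}\big].$$
This gives (1) and $Z=(2\pi)^mp(0)$. The probability law
$$\Pi(d\xi,dt)=Z^{-1}e^{-t^T\Sigma t/2}\,\mathcal N(d\xi)\,dt$$
has marginals $\pi$ and $\varphi/Z$. Under it, $t$ given $\xi$ is $N(0,\Sigma^{-1})$, which is the law of $\Sigma^{-1}AW^{1/2}g$. This proves a).

The formula for $p(y)$ identifies the law of $\xi$ given $Y=y$. Finally, (2) is the law of $N(0,W)$ conditioned on $Ax=y$. This proves b). ∎

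### 7.3 Proof of Theorem 4.1

Algorithm 1(a) is the image under $\xi\mapsto W$ of the two-block Gibbs sampler for $\Pi$, started from $\xi\sim\mathcal N$. Let $D_k$ be the KL divergence from $\pi$ of the law of $\xi$ after $k$ sweeps.

**Step 1: bounds on one coordinate.** In any sweep, put $s_j=a_j\cdot t$, and let $\xi_j'$ and $W_j'$ be the values drawn next. We claim that
$$\xi_j'\preceq N(0,1),\qquad |s_j|\preceq|s_j^*|,\qquad E\,e^{W_j's_j^2/4}\le\sqrt2, \tag{6}$$
where $s_j^*$ has density proportional to $\varphi_j$.

Given $s_j=s$, the law of $\xi_j'$ is $N(0,1)$ reweighted by $\exp(-e^{h_j(\xi)}s^2/2)$. This family decreases with $|s|$ in the likelihood-ratio order, hence in stochastic order. This gives the first claim.

Let $(W_j^*,s_j^*)$ have the law $\Pi$ of the model that consists of $X_j$ alone, with $A=1$. The law of $W_j^*$ is the prior reweighted by $w^{-1/2}$. So $W_j\succeq W_j^*$ at the start.

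Suppose this holds before a sweep. Given $W$, the variable $s_j$ is centered Gaussian with variance $P_{jj}/W_j\le1/W_j$. Given $W_j^*$, the variable $s_j^*$ is centered Gaussian with variance $1/W_j^*$. Hence $|s_j|\preceq|s_j^*|$. Redrawing the variance given $s_j^*$ returns the law of $W_j^*$, so the monotonicity above gives $W_j'\succeq W_j^*$. The second claim follows by induction.

For the third claim, note that
$$E\big[e^{W_j's^2/4}\mid s_j=s\big]=\varphi_j(s/\sqrt2)/\varphi_j(s).$$
The function $x\mapsto\varphi_j(e^x)=\int\exp(-e^{2x+h_j(\xi)}/2)\,\mathcal N(d\xi)$ is log-concave by Prékopa's theorem. So the ratio is nondecreasing in $|s|$. By the second claim its expectation is at most $\int\varphi_j(s/\sqrt2)\,ds\big/\int\varphi_j(s)\,ds=\sqrt2$.

**Step 2: the entropy lost in a sweep.** We split the entropy as in two-scale arguments [23]. Fix sweep $k+1$. From now on $\xi,W,\Sigma,P$ refer to the values drawn at its end.

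Let $\mu$ be the law of $t$ in this sweep, and let $Q=\mu(dt)\Pi(d\xi\mid t)$ be the law of $(\xi,t)$. Put
$$H(\xi)=\mathrm{KL}\big(Q(dt\mid\xi)\,\|\,\Pi(dt\mid\xi)\big).$$
By data processing and the chain rule,
$$D_k\ge\mathrm{KL}(\mu\,\|\,\varphi/Z)=\mathrm{KL}(Q\,\|\,\Pi)=D_{k+1}+E_QH. \tag{7}$$

Under $Q$, the density of $\xi$ with respect to $\pi$ is
$$F(\xi)=\mathrm{const}\cdot\det\Sigma^{1/2}\int e^{-t^T\Sigma t/2}\,\varphi(t)^{-1}\mu(dt).$$
The $h_j$ are nondecreasing, so $\varphi(t)\ge e^{-t^T\Sigma t/2}\prod_j\Phi(\xi_j)$. The integrand is therefore bounded, locally uniformly in $\xi$. By (6), each $s_j$ has a finite second moment under $\mu$. Hence $F$ is locally Lipschitz, and we may differentiate under the integral. Using $\partial\log\det\Sigma/\partial\log W_j=P_{jj}$, we get almost everywhere
$$\partial_j\log F=-h_j'(\xi_j)\,d_j,\qquad d_j=\tfrac12\big(E_Q[z_j^2\mid\xi]-P_{jj}\big),\qquad z=W^{1/2}A^Tt .$$
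By Theorem 3.2(c) and (3),
$$D_{k+1}\le\tfrac12\sum_jE_Q\big[h_j'(\xi_j)^2d_j^2\big]. \tag{8}$$

**Step 3: bounding $d$ by $H$.** Under $\Pi(\cdot\mid\xi)$ the vector $z$ is distributed as $Pg$. Let $\lambda\in[-\frac12,\frac12]^n$, and let $\ell_i\in[-\frac12,\frac12]$ be the eigenvalues of $P\operatorname{diag}(\lambda)P$. Then
$$\log E_\Pi\Big[e^{\frac12\sum_j\lambda_j(z_j^2-P_{jj})}\,\Big|\,\xi\Big]=\tfrac12\sum_i\big(-\log(1-\ell_i)-\ell_i\big)\le\tfrac12\sum_i\ell_i^2\le\tfrac12|\lambda|^2 .$$
The variational formula for KL divergence gives
$$\sum_j\lambda_jd_j\le H(\xi)+\tfrac12|\lambda|^2. \tag{9}$$

Fix $R\ge1$. Call $j$ *good* at $\xi$ if $|d_j|\le R$ and $\xi_j\le\sqrt R$. In (9), take $\lambda_j=d_j/(2R)$ for good $j$ and $\lambda_j=0$ otherwise. This gives $\sum_{j\text{ good}}d_j^2\le4RH$. For good $j$ we have $h_j'(\xi_j)^2\le4K^2R$. So the good indices contribute at most $8K^2R^2E_QH$ to (8).

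By (6) and Jensen's inequality, $E_Qe^{|d_j|/2}\le e^{1/4}\sqrt2\le2$. Together with $\xi_j\preceq N(0,1)$, this gives
$$Q(j\text{ is not good})\le3e^{-R/2},\qquad E_Qd_j^8\le C,\qquad E_Qh_j'(\xi_j)^8\le CK^8 .$$
By Hölder's inequality the remaining indices contribute at most $\tau=CnK^2e^{-R/4}$ to (8).

**Step 4: conclusion.** Put $\Lambda=8K^2R^2$. By (7) and Step 3,
$$D_{k+1}\le\Lambda(D_k-D_{k+1})+\tau .$$
Equivalently, $D_{k+1}-\tau\le\frac\Lambda{1+\Lambda}(D_k-\tau)$. Hence $D_k\le\tau+D_0e^{-k/(1+\Lambda)}$.

At the start $F\propto e^\Psi$, and $\partial_j\Psi=\frac12h_j'P_{jj}$. So (3) gives $D_0\le nK^2$. Taking $R=C\log(nK/\varepsilon)$ and $k$ as in the theorem gives $D_k\le\varepsilon^2$. Pinsker's inequality and Theorem 3.2 complete the proof for Algorithm 1(a).

**Algorithm 1(b).** This is the Gibbs sampler for the law of $(\xi,X)$ given $Y=0$, whose $\xi$-marginal is again $\pi$. The density of $x\in\ker A$ given $\xi$ is a constant times
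$$\det\Sigma^{1/2}\prod_jW_j^{-1/2}e^{-x_j^2/(2W_j)}.$$
Put $z=W^{-1/2}x$, which is distributed as $(I-P)g$. The logarithmic derivative of this density in $\log W_j$ is $\frac12(z_j^2-(I-P)_{jj})$.

Steps 2 to 4 therefore apply with $I-P$ in place of $P$. Differentiation under the integral is valid because $f_j$ has polynomial tails: the function $w^{-1/2}e^{-x^2/(2w)}/f_j(x)$ and its $w$-derivative are bounded in $x$, locally uniformly in $w>0$.

It remains to replace (6). The law of $\xi_j'$ given $x_j$ increases with $|x_j|$. If $\xi_j\preceq N(0,1)$, then $|x_j|\preceq|X_j|$, since $x_j$ has conditional variance at most $W_j$. Redrawing given $X_j$ returns $N(0,1)$, so $\xi_j'\preceq N(0,1)$, and induction applies. Finally,
$$E\big[e^{x_j^2/(4W_j')}\mid x_j\big]=f_j(x_j/\sqrt2)/f_j(x_j),$$
which is bounded by a constant depending only on the list of laws. ∎

### 7.4 Proof of Theorem 4.2

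For $\rho\ge0$ define
$$Z(\rho)=\int\varphi(t)e^{-\rho|A^Tt|^2/2}dt=(2\pi)^{m/2}E\det\big(A(W+\rho I)A^T\big)^{-1/2}.$$
The integrand is the LCM of the matrix $[A,\sqrt\rho A]$, with $n$ additional Gaussian variables. So Theorem 4.1 samples its normalization $\nu_\rho$. Put $\delta=\varepsilon/20$.

*Large $\rho$.* With probability at least $1-\delta$, every $\xi_j$ is at most $\sqrt{2\log(n/\delta)}$. On that event $\max_jW_j\le(n/\delta)^{CK}$. Also,
$$1\le\frac{\det(A(W+\rho I)A^T)}{\det(\rho AA^T)}\le\big(1+\max_jW_j/\rho\big)^m .$$
So for $\rho_0=(n/\delta)^{C'K}$ with $C'$ large, $Z(\rho_0)$ is within a factor $1\pm2\delta$ of the known number $(2\pi/\rho_0)^{m/2}\det(AA^T)^{-1/2}$.

*Small $\rho$.* Letting the number of sweeps tend to infinity in (6) gives
$$E_{\nu_0}(a_j\cdot t)^2\le E(s_j^*)^2=EW_j^{-3/2}\big/EW_j^{-1/2}\le e^{CK^2}.$$
Hence $1\ge Z(\rho)/Z(0)\ge1-\delta$ whenever $\rho\le\delta e^{-CK^2}/n$.

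*Cooling.* Put $\eta=1/(2\sqrt m)$ and $\rho_i=\rho_0(1+\eta)^{-i}$. The range of small $\rho$ is reached after $N=O(\sqrt m\,K^2\log(n/\varepsilon))$ stages. For $t\sim\nu_{\rho_{i-1}}$, the variable $U_i=e^{\eta\rho_i|A^Tt|^2/2}$ satisfies
$$EU_i=\frac{Z(\rho_i)}{Z(\rho_{i-1})},\qquad\frac{EU_i^2}{(EU_i)^2}=\frac{Z((1-\eta)\rho_i)\,Z((1+\eta)\rho_i)}{Z(\rho_i)^2}.$$

As in (5), $\log\det(A(W+e^xI)A^T)$ is jointly convex in $(\xi,x)$. By Prékopa's theorem, $x\mapsto Z(e^x)$ is log-concave. Moreover, $\rho^{m/2}Z(\rho)$ is nondecreasing. Therefore
$$\frac{EU_i^2}{(EU_i)^2}\le\frac{Z(\rho_i\sqrt{1-\eta^2})^2}{Z(\rho_i)^2}\le(1-\eta^2)^{-m/2}\le2 .$$

Average $L=\lceil CN/\delta^2\rceil$ independent copies of each $U_i$, and multiply the averages. The product has mean $Z(\rho_N)/Z(\rho_0)$ and relative variance at most $(1+1/L)^N-1$. By Chebyshev's inequality it is within a factor $1\pm\delta$ of its mean with probability at least $0.95$.

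Draw each of the $NL$ samples by an independent run of Algorithm 1(a) with accuracy $1/(20NL)$. These runs can be coupled to exact samples with total failure probability at most $0.05$. This estimates $Z$ within a factor $1\pm\varepsilon$ with probability at least $0.9$, at the stated cost.

For $p(y)$, use (1). The quantity averaged there lies in $[0,1]$, so $O(\varepsilon^{-2})$ further runs estimate its mean within $\varepsilon$ with probability at least $0.9$. Rescaling $\varepsilon$ finishes the proof. ∎

### 7.5 Proof of Theorem 4.3

Consider the ideal procedure that draws $\xi\sim\pi$, accepts it with probability $e^{-y^T\Sigma^{-1}y/2}$, and outputs (2) at the first acceptance. By Theorem 3.2(b) its output is the posterior, and each trial succeeds with probability $1/\kappa$. It stops within $\lceil\kappa\log(2/\varepsilon)\rceil$ trials with probability at least $1-\varepsilon/2$.

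The algorithm replaces the $i$-th draw by an independent run of Algorithm 1(a) with accuracy $\varepsilon/(4i^2)$. These accuracies sum to less than $\varepsilon/2$. So the two procedures can be coupled to agree with probability at least $1-\varepsilon/2$. Summing the costs given by Theorem 4.1 proves the bound. ∎

### 7.6 Proof of Theorem 4.4

**a)** We reduce from positive one-in-three satisfiability, which is NP-complete [24]. After padding, the instance has $N$ variables $i$ and at most $N$ clauses $S$. Using independent standard stable variables, define
$$Y_i=X_i+X_i',\qquad Y_S=\sum_{i\in S}X_i+X_S+X_S' ,$$
where the primed variables are the noise. The signal matrix is triangular with unit diagonal. Observe the same value $M\ge10$ in every coordinate.

Let $f$ be the stable density, let $f_2=f*f$, and let $r(x)=f(x)f(M-x)/f_2(M)$, which is a probability density. The posterior of $(x_i)$ is proportional to
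$$\prod_ir(x_i)\prod_Sf_2\Big(M-\sum_{i\in S}x_i\Big). \tag{10}$$
Constants now depend on $\alpha$. By the tail bounds of Section 2, $r$ gives mass at least $c$ to each of $[-1,1]$ and $[M-1,M+1]$. It gives mass at most $CM^{-\alpha}$ to the points farther than $M/10$ from $\{0,M\}$.

If the instance is satisfiable, the total mass of (10) is therefore at least $c^N$. Round each $x_i/M$ to $\{0,1\}$. If the result violates a clause $S$, then either some $x_i$ is farther than $M/10$ from $\{0,M\}$, or $|M-\sum_{i\in S}x_i|\ge0.7M$. Such points have mass at most $C^NM^{-\alpha}$ under (10).

For $M=2^{C'N}$ with $C'$ large, a posterior sample thus rounds to a satisfying assignment with probability at least $0.9$. In all cases $p(0)\le C^N$ and $p(y)\ge M^{-CN}$, so $\log\kappa=O(N^2)$. A sampler as in the statement would decide the instance in randomized polynomial time.

**b)** We simulate a ferromagnet with mixed local fields, in the spirit of [25]. Take a bipartite graph with parts $V_1,V_2$, degrees $d_u\ge1$ and $N$ vertices.

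Let $\mathbb R^m$ be the orthogonal sum of one plane for each edge. In the plane of $e=uv$, choose rational unit vectors $b_{ue},b_{ve}$ whose angle has sine $\delta>0$. These vectors together form a basis of $\mathbb R^m$.

The model has standard Gaussian noise in each coordinate. In addition, each vertex $u$ has a block of $d_u+1$ columns: the vectors $b_{ue}$ and their sum. Each column of the block has variance $M$ with probability $q_u/(1+q_u)$, and variance $0$ otherwise. Up to a known factor, $p(0)$ equals
$$\sum_S\ \prod_uq_u^{|S_u|}\ \det(I+MA_SA_S^T)^{-1/2}, \tag{11}$$
where $S$ ranges over sets of block columns and $S_u$ is the part of $S$ in block $u$. Choose
$$q_u^{d_u+1}=\lambda_u\sqrt{(d_u+1)M^{d_u}},\qquad\lambda_u=\delta^{d_u}\text{ on }V_1,\quad\lambda_u=1\text{ on }V_2 .$$

The rank of $A_S$ is $r=\sum_u\min(|S_u|,d_u)$. As $M\to\infty$, the determinant in (11) has leading term $c_SM^r$, where $c_S$ is the sum of the Gram determinants of the bases contained in $S$.

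A block that is neither empty nor full makes its term carry a negative power of $M$, with exponent at most $-1/(2N)$. If $S$ is the union of the full blocks of a vertex set $U$, then
$$c_S=\delta^{2e(U)}\prod_{u\in U}(d_u+1),$$
where $e(U)$ counts the edges inside $U$. This term tends to $\delta^{k(U)}$, where $k(U)$ counts the edges from $U\cap V_1$ to $V_2\setminus U$.

Now $k(U)=0$ exactly when $(U\cap V_1)\cup(V_2\setminus U)$ is an independent set, and this correspondence is a bijection. Take $\delta$ of order $\varepsilon2^{-N}$. The nonzero coefficients of the determinants in (11), as polynomials in $M$, are positive rationals of polynomial bit length. So we may take $\log M$ polynomially large and round each $q_u$ to polynomially many bits. Then (11) is the number of independent sets up to a factor $1\pm O(\varepsilon)$. ∎

### 7.7 Proof of Corollary 5.1

Let the rows of $A$ be an orthonormal basis of $E$, and let the $X_j$ be standard symmetric $\alpha$-stable. Then $s=A^Tt$ ranges isometrically over $E$, and $\varphi(t)=e^{-\|s\|_\alpha^\alpha}$. Integrating over level sets gives
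$$Z=\Gamma(1+m/\alpha)\operatorname{vol}(B_\alpha^n\cap E).$$
Let $t$ have density $\varphi/Z$ and let $U$ be independent and uniform on $[0,1]$. By polar coordinates, $U^{1/m}s/\|s\|_\alpha$ is uniform in the section. A sweep costs $O(nm^2)$ operations. Theorems 4.1 and 4.2 with $K=C/\alpha$ give the two claims. ∎
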